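# Fast Additive Approximations for Min Max Editing to Every Hereditary Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Min Max correlation clustering edits a graph into a disjoint union of cliques while minimizing the largest number of edits at a vertex. We study this objective when the target is an arbitrary hereditary graph property. For every fixed property and $\varepsilon>0$, we give a randomized combinatorial algorithm with additive error $\varepsilon n$ and run-time $O(n\log n)$. We also show that the optimum is determined, up to $\varepsilon n$, by a bounded set of worst-case vertices together with a bounded random sample. This gives an induced removal lemma for the Min Max objective. Both results rest on a structure theorem for hereditary properties whose error is small at every vertex. The hidden constants depend on the property and on $\varepsilon$ and are very large, and for a general property the algorithm is non-uniform. For some hereditary properties, additive error $n^{1-\delta}$ is NP-hard.

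## 1 Introduction

In a graph editing problem, each pair from a set $V$ of $n$ vertices is labeled positive (an edge) or negative (a non-edge), and the labels must be changed so that the graph has a desired property $\mathcal P$. If $G$ is the input and $H$ is the output, a pair is a *disagreement* when its labels in $G$ and $H$ differ. Let $y_H(v)$ be the number of disagreements at $v$. The *Min Max* objective is
$$\mathsf{OPT}=\min_{H\in\mathcal P}\ \max_{v\in V}\ y_H(v).$$

We consider *hereditary* properties, those closed under isomorphism and vertex deletion, and we always assume that $\mathcal P$ contains graphs of every order. Disjoint unions of cliques give Min Max correlation clustering. Other examples are clusterings with bounded overlap, core–periphery (split) graphs, $k$-colorable graphs, interval graphs, perfect graphs, and any class defined by forbidden induced subgraphs.

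Puleo and Milenkovic [PM16] introduced Min Max correlation clustering, and the first algorithms for it rounded a linear program. Davies, Moseley, and Newman [DMN23] showed that the LP need not be solved. Their *correlation metric*, computed from the numbers of common positive and common negative neighbors of each pair, is already a good fractional solution, and $O(\log n)$ samples per vertex suffice to estimate it. They asked which other problems can be solved from directly observable features of the instance.

When the objective is the total number of edits, there is a general answer for additive approximation. The distance to any hereditary property can be estimated within $\varepsilon n^2$ from a random subgraph of bounded size [AS08, FN07].

This fails for the Min Max objective, even in correlation clustering. Suppose the positive pairs form a star. A bounded random sample almost surely contains no positive pair, and $n-1$ edits suffice in total. But if the center is clustered with $a$ leaves, then it has $n-1-a$ disagreements and each of those leaves has $a-1$. So $\mathsf{OPT}\approx n/2$, and every near-optimal solution changes $\Omega(n^2)$ pairs. A single vertex can dictate the shape of the whole solution, and no set of $o(n)$ vertices can be ignored.

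### 1.1 Our contributions

Our first result is an additive approximation scheme for every hereditary property. The algorithm may look up the label of any pair in constant time.

**Theorem 1.** *Fix a hereditary property $\mathcal P$ and $\varepsilon>0$. There is a randomized algorithm with run-time $O(n\log n)$ that, with probability at least $0.99$, estimates $\mathsf{OPT}$ within $\varepsilon n$ and returns a description of a graph $H\in\mathcal P$ with*
$$\max_v y_H(v)\le \mathsf{OPT}+\varepsilon n .$$
*If it is instead given budgets $(b_v)_{v\in V}$ such that some $H^*\in\mathcal P$ has $y_{H^*}(v)\le b_vn$ for all $v$, then in the same time and with the same probability it returns $H\in\mathcal P$ with $y_H(v)\le (b_v+\varepsilon)n$ for all $v$.*

The description has size $O(n)$. Each label of $H$ is computed from it and the corresponding label of $G$ in constant time. The algorithm contains a finite table that depends on $\mathcal P$ and $\varepsilon$. This table is computable when $\mathcal P$ is given by finitely many forbidden induced subgraphs. For general $\mathcal P$ we only prove that it exists.

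For correlation clustering the table is small, and we obtain a multiplicative scheme for the agreement version.

**Corollary 1.** *On complete signed graphs, a clustering that maximizes the minimum number of agreements at a vertex to within a factor $1-\varepsilon$ can be found with probability $0.99$ in time $2^{\mathrm{poly}(1/\varepsilon)}\,n\log n$.*

Next, we identify the observable features that determine the optimum. For $R,S\subseteq V$, define
$$\mathrm{val}(R,S)=\min_{J}\ \max_{v\in R\cup S}\ \frac{|\{x\in S\setminus\{v\}: J \text{ and } G \text{ differ on } \{v,x\}\}|}{|S|},$$
where $J$ ranges over the graphs in $\mathcal P$ with vertex set $R\cup S$. This is the Min Max problem on $R\cup S$, except that each vertex is charged only for its disagreements with $S$.

**Theorem 2.** *For every hereditary $\mathcal P$ and $\varepsilon>0$ there are $r,s,n_0$ such that the following holds. Let $G$ have $n\ge n_0$ vertices, and let $S$ be a uniformly random set of $s$ vertices.*

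*(a) Some set $R$ of at most $r$ vertices has $\Pr_S[\mathrm{val}(R,S)\ge \mathsf{OPT}/n-\varepsilon]\ge1-\varepsilon$.*

*(b) Every set $R$ of at most $r$ vertices has $\Pr_S[\mathrm{val}(R,S)\le \mathsf{OPT}/n+\varepsilon]\ge1-\varepsilon$.*

Thus $\mathsf{OPT}/n$ is within $2\varepsilon$ of $\max_{|R|\le r}\mathbb E_S\,\mathrm{val}(R,S)$. One consequence is a removal lemma.

**Corollary 2.** *For every hereditary $\mathcal P$ and $\varepsilon>0$ there are $r,s,n_0$ such that the following holds for $n\ge n_0$. If $\mathsf{OPT}\ge\varepsilon n$, then there is a set $R$ of at most $r$ vertices such that, for 99% of all $s$-sets $S$, no relabeling of the pairs inside $R$ puts $G[R\cup S]$ in $\mathcal P$. Conversely, if such an $R$ exists, then $\mathsf{OPT}\ge n/(2s(r+s))$.*

Both theorems come from a structure theorem. A *template* has finitely many classes, some of which may hold at most one vertex. For any two classes, possibly equal, it says whether the pairs between them must be positive, must be negative, or are unrestricted. It is *safe* if every graph that obeys it lies in $\mathcal P$. Section 2 has the formal definition.

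**Theorem 3.** *For every hereditary $\mathcal P$ and $\varepsilon>0$ there is a $K$ such that the following holds. The vertices of any $n$-vertex graph in $\mathcal P$ can be assigned to a safe template with at most $K$ classes so that every vertex lies in at most $\varepsilon n$ violated pairs.*

Finally, the form of Theorem 1 cannot be improved much at this level of generality.

**Proposition 1.** *For 3-colorability and any fixed $\delta>0$, it is NP-hard to distinguish $\mathsf{OPT}=0$ from $\mathsf{OPT}>n^{1-\delta}$. For correlation clustering, estimating $\mathsf{OPT}$ within $n/5$ with probability $0.99$ requires $\Omega(n)$ label queries.*

### 1.2 Related work

Bansal, Blum, and Chawla [BBC04] introduced correlation clustering and gave an approximation scheme for maximizing total agreements on complete graphs. For the Min Max objective, LP rounding gave factors 48 [PM16], 7 [CGS17], and 5 [KMZ19]. The combinatorial factor 40 of [DMN23] was improved to 4 by Heidrich, Irmai, and Andres [HIA24] and to 3 by Cao, Roche, and Su [CRS25]. Variants of the correlation metric approximate many norms of the disagreement vector at once [DMN24, CLY24]. Charikar, Gupta, and Schwartz [CGS17] gave a $1/(2+\varepsilon)$-approximation for the objective of Corollary 1 on general graphs. These results are specific to clustering. Theorem 1 gives ratio $1+\varepsilon$ when $\mathsf{OPT}=\Omega(n)$, but it does not improve the factor 3 when $\mathsf{OPT}=o(n)$.

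The closest general results concern the total number of edits. Alon and Shapira [AS08], building on [AFKS00], proved a removal lemma for every hereditary property. Fischer and Newman [FN07] showed that testability implies distance estimation; see [CS26] for recent quantitative work. Alon, Shapira, and Sudakov [ASS09] approximate the edit distance to every monotone property within $\varepsilon n^2$, and Austin and Tao [AT10] study how to carry out the repair locally. Our results are Min Max counterparts of this theory. We know of no earlier per-vertex guarantee that covers all hereditary properties.

We use several known ideas. Templates without one-vertex classes are the matrix partitions of [FHKM03]. Our treatment of typical vertices, and the function $\Psi$ below, follow [AFKS00, AS08]. Classifying every vertex by its densities to the parts of a partition is used by Łuczak [Łu06] for triangle-free graphs. The potential argument in Section 5 is the one behind weak regularity [FK99, TTV09], and Karnin et al. [KLLSW12] use perceptron updates with guessed labels for the furthest hyperplane problem. The main new ingredients are Lemma 3, its use in building safe templates, and the bounded certificate in Lemma 5.

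## 2 Notation and Preliminaries

We write $G(u,v)\in\{+,-\}$ for the label of a pair, with the convention $G(v,v)=-$. For a sign $\sigma$, let $N_v^\sigma=\{x:G(v,x)=\sigma\}$. For functions on $S\subseteq V$, let $\langle f,g\rangle_S=\operatorname{avg}_{x\in S}f(x)g(x)$. We omit $S$ when $S=V$, and we write $\|f\|^2=\langle f,f\rangle$.

For a partition $\mathcal Q$ of $V$, the function $f^{\mathcal Q}$ replaces $f$ by its average on each part. If $\mathcal Q'$ refines $\mathcal Q$, then
$$\|f^{\mathcal Q'}\|^2=\|f^{\mathcal Q}\|^2+\|f^{\mathcal Q'}-f^{\mathcal Q}\|^2. \tag{1}$$

**Definition 1.** A *template* $T$ consists of a finite set of classes, each marked *ordinary* or *unit*, and nonempty sets $\tau(i,j)=\tau(j,i)\subseteq\{+,-\}$ of *allowed* signs for all classes $i,j$. An *assignment* $\varphi$ maps vertices to classes, with at most one vertex in each unit class. A pair of distinct vertices $u,v$ is *violated* if its label is not in $\tau(\varphi(u),\varphi(v))$. A graph *fits* $T$ if it has an assignment with no violated pair. The template is *safe* if every graph that fits it is in $\mathcal P$.

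Flipping a violated pair gives it an allowed sign, so we have the following.

**Fact 1.** *Given an assignment of $G$ to a safe template, flipping all violated pairs produces a graph in $\mathcal P$.*

There are finitely many templates with at most $k$ classes. Hence there is an integer $\Psi(k)\ge2$ such that each unsafe one is fitted by a graph outside $\mathcal P$ with at most $\Psi(k)$ vertices.

The next fact is the standard consequence of applying Ramsey's theorem inside each set and its bipartite version between each two sets.

**Fact 2.** *For all $k,t$ there is an $a\ge t$ with the following property. Given at most $k$ disjoint vertex sets, each of size $a$ or $1$, the sets of size $a$ can be shrunk to size $t$ so that the label of two distinct remaining vertices depends only on the sets containing them.*

**Regularity.** Let $d(A,B)$ be the fraction of ordered pairs in $A\times B$ that are positive. The pair $(A,B)$, possibly with $A=B$, is *$\gamma$-regular* if $|d(A',B')-d(A,B)|\le\gamma$ for all $A'\subseteq A$ and $B'\subseteq B$ with $|A'|\ge\gamma|A|$ and $|B'|\ge\gamma|B|$. We use the following form of the strong regularity lemma of [AFKS00]. Appendix A derives it from published statements.

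**Lemma 1.** *For every $\eta\in(0,1/4]$, integer $c$, and function $\gamma:\mathbb N\to(0,1)$, there are $M$ and $\delta>0$ such that the following holds. Take any graph on $n\ge M$ vertices and any coloring of its vertices with $c$ colors. There are disjoint monochromatic sets $V_1,\dots,V_m$, with $m\le M$, that cover all but $\eta n$ vertices, and subsets $W_j\subseteq V_j$ with $|W_j|\ge\delta n$, such that*

*(i) every pair $(W_j,W_{j'})$, including $j=j'$, is $\gamma(m)$-regular;*

*(ii) $\sum_{j,j'}|V_j||V_{j'}|\,|d(V_j,V_{j'})-d(W_j,W_{j'})|\le\eta n^2$.*

## 3 Technical Overviews

### 3.1 The structure theorem

Lemma 1 gives a template that describes most vertices of a graph $H\in\mathcal P$. The remaining vertices are a small fraction of the graph, but their number is unbounded and their neighborhoods may be far apart. We must nearly preserve each of these neighborhoods, using boundedly many classes, without leaving $\mathcal P$.

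We describe a class by a fractional neighborhood $g:V\to[0,1]$ and leave its pairs unrestricted wherever $g$ is bounded away from $0$ and $1$. To justify this, we require that actual neighborhoods of $H$ can imitate $g$ on any short list of test sets. Choosing such neighborhoods one after another then shows that every pattern the template allows already occurs in $H$.

The difficulty is that the quality of imitation must exceed a prescribed function of the number of classes, while no vertex may be left out. An increment argument for the average energy would overlook rare vertices. We track the energy of each vertex separately and prove termination with a lexicographic order.

### 3.2 The algorithm and the lower bound

Theorem 3 reduces the problem to finding a good assignment to a fixed template. We maintain a fractional assignment and use it to list the classes that each vertex can afford. If the fractional assignment is nearly consistent with these lists, we round it. Otherwise we exhibit boundedly many updates such that, for any feasible assignment, one of them moves us closer to it. Trying all updates gives a search tree of bounded size.

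A failed search singles out only boundedly many vertices. We show that these vertices, together with almost any large enough sample, already rule out a feasible assignment. They form the set $R$ in Theorem 2.

## 4 Structure of Hereditary Properties

This section proves Theorem 3. Throughout, $H$ is a graph on $V$, and $f_v$ is the indicator function of the positive neighborhood of $v$ in $H$.

### 4.1 Covering all neighborhoods

**Definition 2.** A function $g:V\to[0,1]$ is *$q$-imitable* if, for any sets $Y_1,\dots,Y_q\subseteq V$, more than $q$ vertices $u$ satisfy
$$|\langle f_u-g,\mathbf 1_{Y_j}\rangle|\le 1/q\qquad\text{for all } j. \tag{2}$$

The condition becomes stronger as $q$ grows. We first treat a fixed $q$.

**Lemma 2.** *For all $q,m$ there is an $L$ such that the following holds for every graph $H$ and every partition $\mathcal Q$ of $V$ with at most $m$ parts. The set $V$ can be split into at most $L$ pieces. Each piece is a single vertex, or comes with a refinement $\mathcal Q'$ of $\mathcal Q$ with at most $L$ parts and a $q$-imitable $g'$ such that $\|f_v^{\mathcal Q'}-g'\|_\infty\le 1/(2q)$ for all $v$ in the piece.*

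*Proof.* Let $\mathcal Q_0=\mathcal Q$. For $\ell=0,\dots,4q^2-1$, consider all functions $g:V\to[0,1]$ that are constant on the parts of $\mathcal Q_\ell$ and whose values are multiples of $1/(2q)$. For each one that is not $q$-imitable, fix sets $Y_1,\dots,Y_q$ showing this, and *mark* the at most $q$ vertices that satisfy (2). Let $\mathcal Q_{\ell+1}$ be the refinement of $\mathcal Q_\ell$ by all these sets. The numbers of parts and of marked vertices are bounded in terms of $q$ and $m$.

Take an unmarked vertex $v$, and let $g_\ell$ be $f_v^{\mathcal Q_\ell}$ rounded down to multiples of $1/(2q)$. If $g_\ell$ is not $q$-imitable, then one of its sets $Y$ has $|\langle f_v-g_\ell,\mathbf 1_Y\rangle|>1/q$. Since $Y$ is a union of parts of $\mathcal Q_{\ell+1}$,
$$\|f_v^{\mathcal Q_{\ell+1}}-f_v^{\mathcal Q_\ell}\|\ \ge\ |\langle f_v-f_v^{\mathcal Q_\ell},\mathbf 1_Y\rangle|\ >\ \frac1{2q}.$$
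By (1) and $\|f_v\|\le1$, this cannot happen for all $4q^2$ values of $\ell$. So some $g_\ell$ is $q$-imitable. Group the unmarked vertices by the first such pair $(\ell,g_\ell)$, and make each marked vertex its own piece. ∎

In the next lemma, $q$ may depend arbitrarily on the number of pieces.

**Lemma 3.** *For every $\eta\in(0,1/4]$ and $F:\mathbb N\to\mathbb N$ there is a $K_0$ such that every graph $H$ has a vertex partition $A_1,\dots,A_k$, with $k\le K_0$, and functions $g_1,\dots,g_k:V\to[0,1]$ satisfying the following.*

*(i) For each $i$, either $A_i=\{u\}$ and $g_i=f_u$, or $g_i$ is $F(k)$-imitable.*

*(ii) For every $v\in A_i$, at most $3\eta n$ vertices $x$ have $|f_v(x)-g_i(x)|>1-\eta$.*

*Proof.* Let $\beta=\eta^2/4$. We maintain a partition of $V$ into *groups*. A *closed* group is a single vertex. An *open* group $A$ carries a depth, a partition $\mathcal Q$ of $V$, and a function $g$ with
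$$\|f_v^{\mathcal Q}-g\|\le\beta\qquad\text{for all }v\in A. \tag{3}$$
Initially, we group the vertices by the mean of $f_v$, rounded down to a multiple of $\beta$. These groups are open, with depth $0$, partition $\{V\}$, and constant $g$.

At each step, let $k$ be the current number of groups and let $q=\max\{F(k),\lceil1/\beta\rceil\}$. Call an open group *settled* if some $q$-imitable function is within distance $3\beta$ of its $g$ in the norm $\|\cdot\|$. If all open groups are settled, stop. Otherwise, take an unsettled group $A$, apply Lemma 2 to its partition $\mathcal Q$, and replace $A$ by its nonempty intersections with the pieces. Single-vertex pieces give closed groups. Every other piece gives an open group, with the piece's $\mathcal Q'$ and $g'$, and with depth one more than that of $A$. Condition (3) is preserved because $1/(2q)\le\beta$.

A settled group may become unsettled as $k$ grows, so termination needs an argument.

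**Claim 1.** *The number of steps is bounded in terms of $\eta$ and $F$.*

*Proof of Claim 1.* Let $v$ lie in a new open group. Its function $g'$ is $q$-imitable and the parent group was unsettled, so $\|g'-g\|>3\beta$. By (3), $\|f_v^{\mathcal Q'}-f_v^{\mathcal Q}\|>\beta$. By (1), no open group has depth greater than $d=\lfloor1/\beta^2\rfloor$.

Let $z_\ell$ be the number of open groups of depth $\ell$. A step lowers one $z_\ell$ and leaves $z_0,\dots,z_{\ell-1}$ unchanged. Hence $(z_0,\dots,z_d)$ decreases lexicographically. By induction using Lemma 2, after $j$ steps the number of groups and the sizes of their partitions are at most some $C(j)$ that depends only on $j,\eta,F$.

Consider all finite, lexicographically decreasing sequences in $\mathbb Z_{\ge0}^{d+1}$ whose term number $j=0,1,\dots$ has entries at most $C(j)$. Under extension they form a finitely branching tree. The tree has no infinite branch, because the lexicographic order is a well-order. By König's lemma it is finite. Its height bounds the number of steps and does not depend on $H$. ∎

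So the final number of groups is bounded. For a closed group $\{u\}$, take $g_i=f_u$, for which (ii) is trivial. For an open group, take as $g_i$ the imitable function that settles it. This gives (i).

For (ii), let $v$ be in an open group and let $h=f_v^{\mathcal Q}$. Then $\|h-g_i\|\le4\beta=\eta^2$, so at most $\eta^2n$ vertices have $|h(x)-g_i(x)|>\eta$. Any other vertex counted in (ii) has $|f_v(x)-h(x)|>1-2\eta$. Either $f_v(x)=1$ in a part where $f_v$ has average below $2\eta$, or $f_v(x)=0$ in a part where it has average above $1-2\eta$. Such vertices form at most a $2\eta$ fraction of each part. The total is at most $3\eta n$. ∎

### 4.2 Building a safe template

Fix $\mathcal P$ and $\varepsilon\in(0,1)$, and let $\eta=\varepsilon^2/20$. We choose constants in the following order.

1. For all $k,m\ge1$, let $t=\Psi(k+m)$, let $a$ be given by Fact 2 for $k,t$, and set
$$\alpha=(\eta/2)^{ka},\qquad \gamma_k(m)=\frac{\alpha(\eta/2)^t}{2t}.$$
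2. Let $M_k$ and $\delta_k$ be given by Lemma 1 for $\eta$, $c=3^k$, and $\gamma_k$.
3. Choose $F(k)$ so that $F(k)\ge m2^{ka}$ and $F(k)\ge 2/(\eta\alpha\delta_k)$ for all $m\le M_k$.
4. Let $K_0$ be given by Lemma 3 for $\eta$ and $F$.
5. Choose $n_1$ so that $n_1\ge M_k$ and $\alpha(\eta/2)^t\delta_kn_1>2t$ for all $k\le K_0$ and $m\le M_k$.

Let $H\in\mathcal P$ have $n\ge n_1$ vertices, and apply Lemma 3 to get $A_1,\dots,A_k$ and $g_1,\dots,g_k$. For $\lambda\in[0,1]$, let $\operatorname{signs}(\lambda)$ contain $+$ when $\lambda\ge\eta$, and contain $-$ when $\lambda\le1-\eta$. This set is never empty. Color each vertex $x$ by the tuple $(\operatorname{signs}(g_i(x)))_{i\le k}$. Apply Lemma 1 to get $V_1,\dots,V_m$ and $W_1,\dots,W_m$. From now on, $t,a,\alpha$ and $\gamma=\gamma_k(m)$ refer to these values of $k$ and $m$.

The template $T$ has a *root class* for each $A_i$ and a *bulk class* for each $V_j$. A root class is a unit class if the first alternative of Lemma 3(i) holds. All other classes are ordinary. We allow the following signs.

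- Between bulk classes $j$ and $j'$, including $j=j'$, we allow $\operatorname{signs}(d(W_j,W_{j'}))$.
- Between root class $i$ and bulk class $j$, we allow $\operatorname{signs}(g_i(x))$ for $x\in V_j$. This does not depend on $x$.

The signs among root classes will be read off from representatives.

**Claim 2.** *We can choose distinct vertices as representatives, one for each unit root class and $a$ for each ordinary root class, with the following property. Fix $j$, and for each representative prescribe a sign allowed between its class and bulk class $j$. Then at least $\alpha|W_j|$ vertices of $W_j$ have the prescribed label to every representative.*

*Proof of Claim 2.* Represent a unit class with $A_i=\{u\}$ by $u$. Since $g_i=f_u$, just one sign is allowed between this class and bulk class $j$, and every vertex of $W_j$ has that label to $u$.

We choose the other representatives one at a time. A *cell* is the subset of some $W_j$ determined by a choice of allowed signs to the representatives chosen so far. We maintain that after $\ell$ choices, every cell in $W_j$ has at least $(\eta/2)^\ell|W_j|$ vertices.

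Suppose the next representative is for the ordinary class $i$. There are at most $m2^{ka}\le F(k)$ cells, each of size at least $\alpha\delta_kn$. Since $g_i$ is $F(k)$-imitable and $F(k)\ge ka$, some vertex $u$ not yet chosen satisfies
$$\Big|\sum_{x\in Y}(f_u(x)-g_i(x))\Big|\le\frac n{F(k)}\le\frac\eta2|Y|$$
for every cell $Y$. Let $Y\subseteq W_j$. If $+$ is allowed between $i$ and $j$, then $g_i\ge\eta$ on $Y$, so $u$ is positive to at least $\eta|Y|/2$ vertices of $Y$. If $-$ is allowed, the same argument applies to $1-g_i$. This maintains the invariant, and there are at most $ka$ choices in all. ∎

By Fact 2, we can retain $t$ representatives of each ordinary root class, and those of the unit classes, so that labels among them depend only on their classes. Between two root classes, or within one, allow exactly this label. Within a unit class, choose a sign arbitrarily. This completes the definition of $T$.

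**Claim 3.** *The template $T$ is safe.*

*Proof of Claim 3.* Since $t=\Psi(k+m)$ and $\mathcal P$ is hereditary, it suffices to show that every graph $J$ with at most $t$ vertices that fits $T$ is an induced subgraph of $H$.

Map the vertices of $J$ in root classes injectively to retained representatives of those classes. All labels among them are correct. For each vertex $w$ of $J$ in a bulk class $j(w)$, Claim 2 gives a candidate set $Y_w\subseteq W_{j(w)}$ of size at least $\alpha|W_{j(w)}|$. Its members have the correct labels to the vertices already mapped.

We map the bulk vertices one at a time. After $\ell$ of them have been mapped, each remaining $Y_w$ will have size at least $\alpha(\eta/2)^\ell|W_{j(w)}|$. Consider the next vertex $w$ and a later vertex $w'$. The sign $J(w,w')$ is allowed, so it has density at least $\eta$ in $(W_{j(w)},W_{j(w')})$. We have $\gamma\le\eta/2$ and $|Y_{w'}|\ge\gamma|W_{j(w')}|$. By regularity, fewer than $\gamma|W_{j(w)}|$ vertices of $W_{j(w)}$ have this sign to less than an $\eta/2$ fraction of $Y_{w'}$.

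Exclude these vertices for every later $w'$, and exclude all images already used. This removes at most
$$t\gamma|W_{j(w)}|+t<\alpha(\eta/2)^t|W_{j(w)}|\le|Y_w|$$
vertices, where the strict inequality uses $n\ge n_1$. Map $w$ to a remaining member of $Y_w$, and restrict each later $Y_{w'}$ to the vertices with the correct label to it. The invariant is preserved, and the process ends with an induced copy of $J$. ∎

### 4.3 Completing the proof of Theorem 3

*Proof of Theorem 3.* If $n<n_1$, use one unit class per vertex and allow exactly the labels of $H$. Only induced subgraphs of $H$ fit this template, so it is safe, and no pair is violated.

Otherwise use $T$. The fraction of pairs in $V_j\times V_{j'}$ whose label is not allowed between these bulk classes is at most $\eta+|d(V_j,V_{j'})-d(W_j,W_{j'})|$. By Lemma 1(ii), there are at most $2\eta n^2$ such ordered pairs. Call a vertex *exceptional* if it lies in no $V_j$, or if it is the first vertex of more than $\varepsilon n/2$ of these pairs. There are at most $\eta n+4\eta n/\varepsilon\le\varepsilon n/4$ exceptional vertices.

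Assign each exceptional $v\in A_i$ to root class $i$, and each other $v\in V_j$ to bulk class $j$. A unit class receives at most one vertex.

Every vertex has at most $\varepsilon n/4$ violated pairs with exceptional vertices. A non-exceptional vertex has at most $\varepsilon n/2$ others. If $v\in A_i$ is exceptional and $x$ is not, then their pair is violated exactly when $|f_v(x)-g_i(x)|>1-\eta$. By Lemma 3(ii), this happens for at most $3\eta n$ vertices $x$. So every vertex lies in at most $\varepsilon n$ violated pairs. We may take $K=\max\{n_1,\max_{k\le K_0}(k+M_k)\}$. ∎

Suppose $\mathcal P$ is given by finitely many forbidden induced subgraphs. Then $\Psi$ can be taken constant, and a template is safe exactly when no forbidden graph fits it. All constants above are then computable, including the height of the finite tree in Claim 1. Hence so is the list of safe templates with at most $K$ classes, which is the table used in Theorem 1.

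## 5 Fast Algorithm via Sampling

We return to the input graph $G$. Fix a rational accuracy $\xi\in(0,1)$, a template with $k\le K$ classes, and real budgets $b_v$.

A *fractional assignment* $p$ gives each vertex $x$ a probability vector $(p_1(x),\dots,p_k(x))$. We regard assignments as $0/1$ fractional assignments. The cost of placing $v$ in class $i$, measured on a set $S$, is
$$c_S(v,i;p)=\sum_{j}\ \sum_{\sigma\notin\tau(i,j)}\langle\mathbf 1_{N_v^\sigma},p_j\rangle_S. \tag{4}$$
For an assignment $\varphi$, the quantity $|S|\,c_S(v,\varphi(v);\varphi)$ is the number of violated pairs between $v$ and $S$, plus at most $1$ for the term $x=v$.

### 5.1 The search

Let $\theta=\xi^2/(3K)$. For a set or sequence $A$ of vertices, let $\kappa_A^\sigma(x,y)$ be the fraction of $A$ that lies in $N_x^\sigma\cap N_y^\sigma$. For $A=V$, these are the two statistics from which the correlation metric is built. Define
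$$D_S(A,A')=\sum_\sigma\ \operatorname*{avg}_{x,y\in S}\,|\kappa_A^\sigma(x,y)-\kappa_{A'}^\sigma(x,y)|.$$

The search uses a *pilot sample* $U$ of $\lceil(2000/\theta^2)^2\rceil$ independent uniform vertices. Call $U$ *good* if $D_V(V,U)\le\theta^2/2$. Each $\kappa_U^\sigma(x,y)$ is an unbiased estimate with variance at most $1/(4|U|)$, so $\mathbb E\,D_V(V,U)\le|U|^{-1/2}$. By Markov's inequality, $U$ is good with probability at least $0.999$.

**Algorithm 1.** Start from the uniform fractional assignment, and explore the following tree to depth $\lfloor2/\theta^2\rfloor+1$. At a node with fractional assignment $p$:

1. For all $v,i$, obtain an estimate $\tilde c(v,i)$ within $\xi$ of $c_V(v,i;p)$. Let $L(v)=\{i:\tilde c(v,i)\le b_v+3\xi\}$.
2. Call $v$ *needy* if $L(v)$ contains no ordinary class. Let $X$ consist of all needy vertices if there are at most $k$, and of any $k+1$ of them otherwise.
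3. For an ordinary class $j$, let $B_j=\{v:j\notin L(v)\}$. For a unit class $j$, let $B_j=V$. Write $\mu_S(p')=\sum_j\langle\mathbf 1_{B_j},p'_j\rangle_S$ for any fractional assignment $p'$.
4. The node *succeeds* if $\mu_V(p)\le5\xi$ and the needy vertices can be given distinct unit classes from their lists. In that case, stop.
5. Otherwise, a *test* is a pair $(Y,j)$, where $j$ is a class and $Y$ is either $B_j$ or a set $N_u^\sigma$ with $u\in X\cup U$. Each test has two children. To form them, add $\theta\mathbf 1_Y$ or $-\theta\mathbf 1_Y$ to $p_j$, and then project each vertex's vector onto the probability simplex in the Euclidean norm.

The depth and the branching are polynomial in $K/\xi$. So the tree has $2^{\mathrm{poly}(K/\xi)}$ nodes, regardless of $n$.

### 5.2 Rounding a successful node

**Lemma 4.** *From a successful node we can compute, in time $O(n)$, an assignment $\varphi$ such that, with probability at least $1-(kn+1)e^{-2\xi^2n}$, every vertex $v$ lies in at most $(b_v+11\xi)n$ violated pairs.*

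*Proof.* Draw $\varphi_0(v)$ from $p(v)$, independently for each $v$. By Hoeffding's inequality, with the stated probability we have $\mu_V(\varphi_0)\le6\xi$, and $c_V(v,i;\varphi_0)\le c_V(v,i;p)+\xi$ for all $v,i$.

Now reassign each $v$ with $v\in B_{\varphi_0(v)}$. These include all needy vertices, which go to their distinct unit classes. The others go to any ordinary class in their lists. The result $\varphi$ is an assignment with $\varphi(v)\in L(v)$ for all $v$, so $c_V(v,\varphi(v);p)\le b_v+4\xi$. At most $6\xi n$ vertices were reassigned, which changes each cost by at most $6\xi$. Hence $c_V(v,\varphi(v);\varphi)\le b_v+11\xi$. ∎

### 5.3 A failed search gives a certificate

Suppose no node succeeds, and let $R$ be the union of the sets $X$ over all nodes. Given $S\subseteq V$, call $v$ *accurate* at a node if $|c_S(v,i;p)-c_V(v,i;p)|\le\xi$ for all $i$. Call $S$ *faithful* if:

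- **(F1)** at every node, all of $X$ and all but a $\xi$ fraction of $S$ are accurate;
- **(F2)** at every node, $|\mu_S(p)-\mu_V(p)|\le\xi$;
- **(F3)** $D_S(S,U)\le\theta^2$ and $|S|\ge K/\xi$.

**Lemma 5.** *If no node succeeds and $S$ is faithful, then there is no assignment $\psi$ of $R\cup S$ with $c_S(v,\psi(v);\psi)\le b_v$ for all $v\in R\cup S$.*

*Proof.* Suppose $\psi$ exists.

**Claim 4.** *Every node has a test $(Y,j)$ with $|\langle\mathbf 1_Y,\psi_j-p_j\rangle_S|\ge\theta$.*

*Proof of Claim 4.* Suppose some node has no such test. We show that it succeeds. Write $z_j=\psi_j-p_j$ on $S$, and let
$$e(v)=\sum_{j,\sigma}|\langle\mathbf 1_{N_v^\sigma},z_j\rangle_S|.$$
By (4), $|c_S(v,i;\psi)-c_S(v,i;p)|\le e(v)$ for every $i$. So if $v\in R\cup S$ is accurate and $e(v)\le\xi$, then $\tilde c(v,\psi(v))\le b_v+3\xi$. That is,
$$\psi(v)\in L(v). \tag{5}$$

For $v\in X$, both neighborhoods of $v$ are tested, so $e(v)\le2k\theta\le\xi$. By (F1), (5) holds on $X$. Since these vertices are needy, $\psi$ places them in distinct unit classes from their lists. Thus $|X|\le k$, so $X$ contains every needy vertex, and the second condition for success holds.

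Next we bound $e$ on $S$. For any $A$, expanding the square gives
$$\operatorname*{avg}_{v\in A}\langle\mathbf 1_{N_v^\sigma},z_j\rangle_S^2=\operatorname*{avg}_{x,y\in S}\kappa_A^\sigma(x,y)\,z_j(x)z_j(y).$$
For $A=U$ this is at most $\theta^2$, because the neighborhoods of $U$ are tested. Since $|z_j|\le1$, (F3) shows that it is at most $2\theta^2$ for $A=S$. By Cauchy–Schwarz,
$$\operatorname*{avg}_{v\in S}e(v)\le2\sqrt2\,k\theta\le\xi^2.$$
By Markov's inequality and (F1), (5) holds for all but a $2\xi$ fraction of $S$. At most $k\le\xi|S|$ vertices are in unit classes, so $\mu_S(\psi)\le3\xi$. The tests $(B_j,j)$ give $\mu_S(p)\le3\xi+k\theta\le4\xi$, and (F2) gives $\mu_V(p)\le5\xi$. The node succeeds, a contradiction. ∎

Consider the potential $\Phi(p)=\sum_j\langle\psi_j-p_j,\psi_j-p_j\rangle_S$, which lies in $[0,2]$. Take the test from Claim 4, and add $\pm\theta\mathbf 1_Y$ to $p_j$ with the sign of its inner product. This changes $\Phi$ by at most $-2\theta^2+\theta^2$. The projection does not increase $\Phi$, because each $\psi(x)$ is in the simplex. So every node before the last level has a child whose potential is smaller by at least $\theta^2$. The depth exceeds $2/\theta^2$, which is impossible. ∎

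### 5.4 Completing the proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* We may assume $\varepsilon<1$ is rational. Let $\xi=\varepsilon/15$, and take $K$ from Theorem 3 with error $\xi$.

Suppose $H^*\in\mathcal P$ meets the budgets. Theorem 3, applied to $H^*$, gives a safe template and an assignment $\psi$. A pair that $\psi$ violates in $G$ is either a disagreement of $H^*$ or is violated in $H^*$. So each $v$ lies in at most $(b_v+\xi)n$ violated pairs of $G$. If $n$ is below a suitable polynomial in $K/\xi$, we try all safe templates with at most $K$ classes and all assignments. We may therefore assume $n\ge K/\xi$ and that the failure probability in Lemma 4 is at most $0.001$. In particular,
$$c_V(v,\psi(v);\psi)\le b_v+2\xi\qquad\text{for all }v.$$

Run Algorithm 1 with budgets $b_v+2\xi$ on every safe template with at most $K$ classes. If $U$ is good, then $S=V$ is faithful. By Lemma 5, some search succeeds. Lemma 4 and Fact 1 give $H\in\mathcal P$ with $y_H(v)\le(b_v+13\xi)n$ for all $v$. The template and the assignment describe $H$.

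For the Min Max objective, try the common budgets $b=0,\xi,2\xi,\dots,\lceil1/\xi\rceil\xi$, and use the smallest that succeeds. It satisfies $b\le\mathsf{OPT}/n+\xi$, so the output has cost at most $\mathsf{OPT}+14\xi n$. Success also implies $\mathsf{OPT}\le(b+13\xi)n$, so $bn$ is the required estimate.

It remains to bound the run-time. Each $c_V(v,i;p)$ is an average over $x\in V$ of numbers in $[0,1]$, and each number needs one label query. By Hoeffding's inequality, $O(\log n)$ fresh samples per estimate make all estimates in all searches correct with probability $0.999$. Forming a child reads at most one neighborhood and takes time $O(n)$. The entries of $p$ are rationals whose length is bounded independently of $n$. There are $2^{O(K^2)}$ templates, so the total time is $2^{\mathrm{poly}(K/\xi)}\,n\log n$. The pilot sample, the estimates, and the rounding each fail with probability at most $0.001$. ∎

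*Proof of Corollary 1.* For correlation clustering, Theorem 3 with error $\xi$ holds with $K=\lceil1/\xi\rceil+1$. Give each cluster of size greater than $\xi n$ its own all-positive class, put the other vertices in one all-negative class, and make all pairs between classes negative. The run-time above is then $2^{\mathrm{poly}(1/\varepsilon)}n\log n$.

Among clusterings with at most two clusters, take one with the fewest disagreements in total. Moving a vertex to the other side exchanges its agreements and disagreements. So every vertex has at least $(n-1)/2$ agreements, which is at least $n/4$ for $n\ge2$. Now apply Theorem 1 with $\varepsilon/4$. ∎

## 6 Lower Bounds

### 6.1 Lower bounds from bounded subgraphs

*Proof of Theorem 2.* Take $\xi$ and $K$ as in the proof of Theorem 1, and fix a good pilot sample $U$. Run Algorithm 1 on every safe template with at most $K$ classes, using exact costs and the common budget $b=\mathsf{OPT}/n-12\xi$. For large $n$ no search succeeds, since Lemma 4 and Fact 1 would then give a solution of cost less than $\mathsf{OPT}$. Let $R$ be the union of the sets $X$ from all searches. Its size is at most some $r$ that depends only on $K$ and $\xi$.

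We first show that a random $S$ is likely to be faithful for all these searches. We may draw its vertices $x_1,\dots,x_s$ independently, as this changes probabilities by at most $s^2/n$. In the following bounds, the implied constants depend only on $K$ and $\xi$.

- At a fixed node, a fixed vertex is inaccurate with probability $O(1/s)$, by Chebyshev's inequality. The same holds for each $x_\ell$, by conditioning on it. Markov's inequality and a union bound show that (F1) fails with probability $O(1/s)$.
- Condition (F2) fails with probability $O(1/s)$, again by Chebyshev's inequality.
- For (F3), use $D_S(S,U)\le D_S(S,V)+D_S(V,U)$. The first term has expectation $O(s^{-1/2})$, by conditioning on the two arguments of $\kappa$. The second is an average of a fixed bounded function over pairs of sample points. It has mean $D_V(V,U)+O(1/s)$ and variance $O(1/s)$. Since $D_V(V,U)\le\theta^2/2$, condition (F3) fails with probability $O(s^{-1/2})$.

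Choose $s\ge\max\{r,K/\xi\}$ large, and then $n_0$ large. Then $S$ is faithful for all the searches with probability at least $1-\varepsilon$.

Take such an $S$, and suppose that $\mathrm{val}(R,S)\le b-3\xi$, attained by $J\in\mathcal P$. Apply Theorem 3 to $J$. It gives a safe template with at most $K$ classes and an assignment $\psi$ of $R\cup S$ that violates at most $\xi(r+s)$ pairs of $J$ at each vertex. For every $v\in R\cup S$, the cost in $G$ satisfies
$$c_S(v,\psi(v);\psi)\le\mathrm{val}(R,S)+\frac{\xi(r+s)+1}{s}\le b.$$
This contradicts Lemma 5 for that template. Hence $\mathrm{val}(R,S)>\mathsf{OPT}/n-15\xi$, which proves (a).

For (b), fix any $R$ of size at most $r$, and restrict an optimal graph to $R\cup S$. The restriction is in $\mathcal P$. Each vertex disagrees with at most an $\mathsf{OPT}/n$ fraction of $V$. Apply Hoeffding's inequality to each vertex of $R$, and to each $x_\ell$ after conditioning on it. The probability that $\mathrm{val}(R,S)>\mathsf{OPT}/n+\varepsilon$ is at most
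$$(r+s)e^{-2\varepsilon^2(s-1)}+s^2/n,$$
which is at most $\varepsilon$ when $s$ and $n_0$ are chosen large enough. ∎

*Proof of Corollary 2.* Apply Theorem 2 with $\min\{\varepsilon/2,1/200\}$. For large $n$, with probability at least $0.99$ we have both $\mathrm{val}(R,S)>0$ and $R\cap S=\emptyset$. In that case no relabeling inside $R$ puts $G[R\cup S]$ in $\mathcal P$, because it would give $\mathrm{val}(R,S)=0$.

Conversely, whenever no such relabeling exists, an optimal graph has a disagreement that lies in $R\cup S$ but not inside $R$. The expected number of these disagreements is at most
$$r\cdot\mathsf{OPT}\cdot\frac sn+\frac{n\cdot\mathsf{OPT}}2\cdot\frac{s^2}{n^2}\ \le\ \frac{s(r+s)\,\mathsf{OPT}}n.$$
This expectation is at least $0.99$, which gives the bound. ∎

### 6.2 Limits on error and run-time

*Proof of Proposition 1.* Given a graph $G_0$ on $h$ vertices, replace each vertex by an independent set of $B=h^{\lceil2/\delta\rceil}$ vertices and each edge by a complete bipartite graph. Let $n=hB$. If $G_0$ is 3-colorable, then $\mathsf{OPT}=0$. Otherwise, every choice of one vertex from each set contains a disagreement of an optimal graph. A random choice contains at most $(n\cdot\mathsf{OPT}/2)/B^2$ disagreements in expectation. So $\mathsf{OPT}\ge2n/h^2>n^{1-\delta}$.

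For the second statement, the all-negative graph has $\mathsf{OPT}=0$, while a spanning star has $\mathsf{OPT}\ge(n-2)/2$. On the all-negative graph, $q$ queries touch at most $2q$ vertices. They therefore distinguish it from a star with a random center with advantage at most $2q/n$. ∎

## 7 Conclusion

For every hereditary property, the Min Max edit distance is determined up to $\varepsilon n$ by bounded subgraphs rooted at a few worst-case vertices. A solution of that quality can be found in time $O(n\log n)$ without solving an LP.

Two questions remain. First, the termination argument in Lemma 3 gives a very large bound, and we do not know whether this is necessary when there are finitely many forbidden subgraphs. Second, correlation clustering has a constant-factor approximation at every scale of $\mathsf{OPT}$, while 3-colorability has none unless P = NP. It would be interesting to classify the hereditary properties that have one.

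## Appendix A: Proof of Lemma 1

We use two published results.

- **Szemerédi's regularity lemma** (see [Zh23, Section 2.1]). For all $\gamma'>0$ and $\ell$, every vertex partition with at most $\ell$ parts has a refinement, of size bounded in terms of $\gamma'$ and $\ell$, in which the ordered pairs $(A,B)$ of distinct parts that are not $\gamma'$-regular satisfy $\sum|A||B|\le\gamma'n^2$.
- **Regular subsets** [CF12]. For every $\gamma>0$ there is a $\rho(\gamma)\in(0,1]$ such that every graph has a set $W$, containing at least a $\rho(\gamma)$ fraction of its vertices, for which $(W,W)$ is $\gamma$-regular.

Let $\beta=\eta/10$. We may assume that $\gamma$ is non-increasing and at most $\beta$, and that $n\ge2/\beta$. Define
$$\gamma'(\ell)=\min\Big\{\frac{\beta^2}{10\ell^2},\ \frac{\rho(\gamma(\ell))\,\gamma(\ell)}2\Big\}.$$

Split the color classes into at most $c+2/\beta$ parts of size at most $\beta n$. Refine repeatedly by the regularity lemma, using the parameter $\gamma'(\ell)$ when the current partition has $\ell$ parts. The mean square density lies in $[0,1]$ and never decreases. So within $\lceil1/\beta^2\rceil$ steps we reach consecutive partitions $\mathcal Q,\mathcal Q'$ for which it grows by at most $\beta^2$. Write $\mathcal Q(x)$ for the part containing $x$. By the analogue of (1) on $V\times V$ and Cauchy–Schwarz,
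$$\operatorname*{avg}_{x,y\in V}\big|d(\mathcal Q(x),\mathcal Q(y))-d(\mathcal Q'(x),\mathcal Q'(y))\big|\le\beta. \tag{6}$$

Let $\ell=|\mathcal Q|$, and let $V_1,\dots,V_m$ be the parts of $\mathcal Q$ of size at least $\beta n/\ell$. They miss at most $\beta n$ vertices. Independently for each $j$, let $Z_j$ be the part of $\mathcal Q'$ containing a uniformly random vertex of $V_j$. Consider three bad events.

- Some $(Z_j,Z_{j'})$ with $j\ne j'$ is not $\gamma'(\ell)$-regular. This has probability at most $\gamma'(\ell)\ell^2/\beta^2\le1/10$.
- Some $Z_j$ has fewer than $|V_j|/(10|\mathcal Q'|)$ vertices. Summing over the parts of $\mathcal Q'$, this has probability at most $1/10$.
- The sum $\sum_{j\ne j'}|V_j||V_{j'}|\,|d(V_j,V_{j'})-d(Z_j,Z_{j'})|$ exceeds $2\beta n^2$. By (6), this has probability at most $1/2$.

Fix an outcome that avoids all three. Choose $W_j\subseteq Z_j$ with $|W_j|\ge\rho(\gamma(\ell))|Z_j|$ such that $(W_j,W_j)$ is $\gamma(\ell)$-regular. Since $|\mathcal Q'|$ is bounded, $|W_j|\ge\delta n$ for some $\delta>0$ that does not depend on the graph.

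Let $j\neq j'$. Subsets of $W_j$ and $W_{j'}$ of relative size at least $\gamma(\ell)$ have relative size at least $\gamma'(\ell)$ in $Z_j$ and $Z_{j'}$. Their density is therefore within $\gamma(\ell)/2$ of $d(Z_j,Z_{j'})$. So $(W_j,W_{j'})$ is $\gamma(\ell)$-regular, and its density is within $\beta$ of $d(Z_j,Z_{j'})$. Since $\gamma(\ell)\le\gamma(m)$, this proves (i).

In (ii), the terms with $j\ne j'$ contribute at most $3\beta n^2$, and those with $j=j'$ contribute at most $\sum_j|V_j|^2\le\beta n^2$. The total is at most $\eta n^2$. ∎
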